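# Local Self-Adjusting Trees with Arbitrary Addresses: Dynamic Optimality and the Price of Bounded Height

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the *SeedTree* of Pourdamghani, Avin, Sama and Schmid, each item is stored on the path spelled by its address, so lookups need only local decisions. Its guarantee relies on random addresses. We ask what is achievable for *arbitrary* addresses, against an offline optimum bound to the same addresses, and allowing an additive term that depends on the initial placement. In a tree of unbounded height, a deterministic local rule is 9-competitive for all addresses and every node capacity $c$, and the optimal cost is, up to constants, a sum of h-indices of working sets. In a complete binary tree with $L$ levels, the best deterministic ratio is instead $\Theta(L/\log(2+L/c))$, and randomization does not make it constant. If the optimum has $s\ge1$ fewer slots per node, the best deterministic ratio is $\Theta(\min\{L,\sqrt{c/s}\})$. One algorithm, with centrally computed reconfigurations, attains both bounds. With equal capacities, its ratio is optimal up to an absolute constant on every finite full binary tree, whatever the edge lengths and node capacities.

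## I. Introduction

A self-adjusting tree serves requests that arrive at its root, and it moves items between nodes to shorten future accesses. SeedTree [1] combines this with local routing. Every item has an address, the address determines a path from the root, and the item never leaves that path. The analysis in [1] gives a constant competitive ratio in expectation. It assumes independent uniform addresses, free slots on every level, and as many levels as needed.

Addresses are not always ours to draw. They may be network prefixes, or the paths may lead to the servers that own the items. Even hashed addresses stop being independent of the requests when clients react to latency. This raises the question of this paper:

> *Is dynamic optimality a property of random addresses, or does it hold for every assignment of addresses?*

The benchmark has to obey the addresses too. If all addresses coincide, the tree is a list, and no algorithm can compete with an unrestricted tree. The question thus covers list update, SeedTree, and every trie between them.

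We show that randomness is unnecessary and that height and spare room determine the answer. For complete binary trees of node capacity $c$, where the optimum has capacity $c-s\ge1$, the best deterministic ratio over worst-case addresses is as follows.

| Height | Spare slots | Best deterministic ratio |
|---|---|---|
| unbounded | $s=0$ | at most $9$ |
| $L$ levels | $s=0$ | $\Theta(L/\log(2+L/c))$ |
| $L$ levels | $s\ge1$ | $\Theta(\min\{L,\sqrt{c/s}\})$ |

For constant $c$ and $N$ nodes, the second row is $\Theta(\log N/\log\log N)$. A single spare slot per node makes the ratio constant again. The second row is a special case of a formula for every finite full binary tree, with any edge lengths and capacities.

We define the model in §II and treat unbounded height in §III. §IV gives the algorithm for finite trees and §V the matching lower bounds. Earlier work is discussed in §VI, and §VII concludes.

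## II. Model and Preliminaries

**Items and routes.** Each node $u$ of a rooted tree has an integer capacity $c(u)\ge1$ and a depth $d(u)>0$, its distance from a source attached to the root. Depths increase strictly away from the root. The tree is *uniform* if $c(u)=c$ and $d(u)=\mathrm{level}(u)+1$ for all $u$. We write $T_L$ for the uniform complete binary tree with $L$ levels.

There are finitely many items. Each item $v$ has a fixed *route* $P_v$, a path from the root that ends at a leaf or is infinite. A *placement* stores each item on its route within the capacities. A node set $S$ is *upward closed* if it contains the ancestors of its members, and $c(S)$ is its total capacity.

**Costs and competitive ratio.** In step $t=1,\dots,m$, an item $\sigma_t$ is requested and the algorithm pays its depth. It may then move items along their routes, paying the distance travelled. As in [1], capacities may be exceeded temporarily during a reconfiguration. An access at the root of a uniform tree costs 1, as in [3]. Remark 1 treats a free root.

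The offline optimum has the same routes, and capacities $1\le c^*(u)\le c(u)$. Unless stated otherwise, $c^*=c$. Both algorithms start from one placement, feasible for $c^*$, whose depths sum to $\Delta$.

An algorithm is *$\rho$-competitive* on a tree if, for all items, routes and initial placements, $C_{ALG}(\sigma)\le\rho\,C_{OPT}(\sigma)+\beta$ with $\beta$ independent of $\sigma$. All our upper bounds have $\beta=\rho\Delta$. An algorithm with constant $\rho$ is *dynamically optimal*.

**Epochs.** Add a step 0 in which nothing happens. For each item $v$, partition the steps $0,\dots,m$ into intervals called *epochs*. One opens at step 0, and another at each request to $v$. An epoch is *live* during its steps. Epochs that open later are *younger*, and the initial epochs are ordered arbitrarily.

For an epoch $e$ of $v$, define:

- $a_e$, the depth of $v$ in the online tree at the end of the last step of $e$;
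- $o_e$, the deepest node at which $OPT$ holds $v$ at the beginning of a step of $e$.

Let $A=\sum_e a_e$ and $B=\sum_e d(o_e)$.

**Lemma 1.**

(a) $B\le C_{OPT}+\Delta$.

(b) In any step, and for any upward closed $S$, at most $c^*(S)$ live epochs have $o_e\in S$.

(c) An algorithm that lifts each requested item to the root, and otherwise moves items only downward, has cost at most $3A$.

*Proof.* (a) The depth $d(o_e)$ is at most the item's depth in $OPT$ when $e$ opens, plus the distance it moves during $e$. The first term is an access cost or a term of $\Delta$.

(b) At the beginning of the step, $OPT$ holds each such item at or above $o_e$, hence in $S$.

(c) The downward moves during $e$ total at most $a_e$. The access and the lift that follow $e$ cost at most $a_e$ each. ∎

## III. Online LRU-Push

In this section the tree is uniform and has no leaves. The infinite binary tree is the main example.

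**Algorithm 1: LRU-Push.** On a request to $v$:

1. Move $v$ to the root, leaving its old slot empty.
2. While some node holds $c+1$ items, push the one with the oldest live epoch to the next node of its own route.

The pushes follow one downward path. They stop because only finitely many nodes are full. Each decision uses only the timestamps and addresses present at one node.

The *working set* $W_e$ of an epoch $e$ of $v$ consists of the younger epochs that are live in the last step of $e$. Unless $e$ is initial, it has one member for each other item requested during $e$. Let $N_e(j)$ count the members whose route contains the depth-$j$ node of $P_v$. This count is nonincreasing in $j$.

**Definition 1.** The *h-index* of $e$ is the largest integer $h_e\ge1$ with $N_e(h_e)\ge c(h_e-1)$. Let $H(\sigma)=\sum_e h_e$.

For $c=1$, this is the largest $h$ such that $h$ recent items, counting $v$, share the first $h$ nodes of $P_v$. It does not depend on any algorithm.

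**Theorem 1.** On a uniform tree without leaves, for all routes and every $c\ge1$, LRU-Push costs at most $9(C_{OPT}+\Delta)$. Moreover,
$$\tfrac12H(\sigma)-\Delta\;\le\; C_{OPT}(\sigma)\;\le\;6H(\sigma)+3\Delta .$$

We need two lemmas. The first shows that an item sinks only if its route is crowded with younger items.

**Lemma 2.** If $v$ is pushed during its epoch $e$, then $N_e(j)\ge c(a_e-j)$ for $1\le j\le a_e$.

*Proof.* Consider the last step of $e$ in which $v$ is pushed. Let $y_i$ be the item that leaves depth $i$ in this step, so $y_{a_e-1}=v$. Up to depth $a_e$, the pushes follow $P_v$.

The $c$ items left at depth $i$ are younger than $y_i$. Also, $y_{i+1}$ is at least as old as $y_i$, since it is the oldest item at a node containing $y_i$. So the nodes of $P_v$ at depths $j,\dots,a_e-1$ hold $c(a_e-j)$ items younger than $v$. Their routes contain the depth-$j$ node of $P_v$, and they remain younger than $v$ until $e$ ends. ∎

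The second lemma charges this crowding to the optimum. Let $q_e$ be the number of $e'\in W_e$ for which $o_{e'}$ is a proper descendant of $o_e$.

**Lemma 3.** We have $N_e(d(o_e))\le c\,d(o_e)-1+q_e$ for every $e$, and $\sum_e q_e\le c\sum_e(d(o_e)-1)$.

*Proof.* Suppose the route of $e'\in W_e$ contains $o_e$. Then $o_{e'}$ is either a proper descendant of $o_e$ or on the path from the root to $o_e$. The epochs of the second kind are live together with $e$. By Lemma 1(b), they number at most $c\,d(o_e)-1$.

Now fix $e'$. Each epoch $e$ that counts $e'$ in $q_e$ is older than $e'$ and shares a step with it, so it is live in the first step of $e'$. Its node $o_e$ lies on the path from the root to the parent of $o_{e'}$. By Lemma 1(b), there are at most $c(d(o_{e'})-1)$ such epochs. Sum over $e'$. ∎

*Proof of Theorem 1.* We claim that every epoch satisfies
$$a_e\le 2d(o_e)+(q_e-1)/c. \tag{1}$$
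This is clear if $a_e\le d(o_e)$. Otherwise the item was pushed during $e$, because it started at the root or at its initial node. Lemmas 2 and 3 then give
$$c(a_e-d(o_e))\le c\,d(o_e)-1+q_e,$$
which is (1). Summing yields $A\le3B$, and Lemma 1 gives the ratio 9.

If $h_e>d(o_e)$, then $c(h_e-1)\le N_e(d(o_e))\le c\,d(o_e)+q_e$. So in all cases $h_e\le d(o_e)+1+q_e/c$. By Lemma 3, $H(\sigma)\le2B\le 2(C_{OPT}+\Delta)$.

Finally, if the item is pushed during $e$, Lemma 2 with $j=\lceil a_e/2\rceil$ shows $a_e\le2h_e$. Otherwise $a_e$ is 1 or a term of $\Delta$. Hence $C_{OPT}\le3A\le6H(\sigma)+3\Delta$. ∎

**Remark 1 (free root).** In [1], an access costs $d(u)-1$. By integrality, (1) implies $a_e-1\le2(d(o_e)-1)+q_e$. Parts (a) and (c) of Lemma 1 hold with all depths reduced by one. So LRU-Push is $3(c+2)$-competitive under that convention.

**Remark 2 (random addresses).** Let binary addresses be uniform, pairwise independent, and independent of $\sigma$. For a non-initial epoch, $a_e>j$ implies $N_e(j)\ge c$. By Markov's inequality, this has probability at most $2^{1-j}|W_e|/c$. Summing over $j$, the expected level is at most $\max\{0,\log_2(|W_e|/c)\}+2$. This recovers the working set property behind SeedTree's guarantee.

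## IV. Online Price-Push

In a finite tree, LRU-Push can get stuck at a full leaf. We therefore let prices decide which items descend, extending Young's GreedyDual [6] from one cache to a tree. In this section the tree is finite, with arbitrary degrees, depths and capacities.

Each node has a price, initially zero. For an epoch $e$ of $v$, let $r_e(u)$ be the increase in the price of $u$ during $e$ so far. The *start node* of $e$ is the initial node of $v$ if $e$ is initial, and the root otherwise. Define
$$\Phi_e=\min\{d(u)+r_e(u): u\in P_v\text{ at or below the start node}\}.$$
The deepest minimizer is the *limit* of $v$. When $e$ opens, the limit is the start node.

**Algorithm 2: Price-Push.** On a request to $v$, move $v$ to the root and open its new epoch. While the root is overfull, repeat:

1. Let $S$ be the smallest upward closed set that contains the root and the limit of every item stored in $S$.
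2. If some $u\in S$ has a free slot, call Shift$(u)$.
3. Otherwise raise all prices in $S$ at unit speed until some limit changes.

**Procedure Shift$(u)$.** While $u$ is not the root, choose an item stored strictly above $u$ whose limit is at or below $u$. Move it to $u$, and let $u$ be the node it left.

Lookups remain local. Computing $S$ is not local, and the cost model does not charge for it.

To describe the tree by one number, let $D(u)$ be the largest depth of a leaf in the subtree of $u$. Set
$$G_k=\{u: D(u)\ge k\,d(u)\},\qquad \kappa=\max\{k\in\mathbb N: c(G_k)\ge k\}.$$
Each $G_k$ is upward closed. In words, $\kappa$ is the largest $k$ such that $k$ slots are each at least $k$ times closer to the source than some leaf below them.

**Theorem 2.** On a finite tree, for all routes, Price-Push is

(a) $(6\kappa+3)$-competitive;

(b) $3/(1-f)$-competitive if $c^*(u)\le f\,c(u)$ for all $u$, where $f<1$;

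(c) $9/\sqrt{1-f}$-competitive under the assumption of (b) if the tree is uniform.

**Lemma 4.** Price-Push is well defined and terminates, and each item stays at or above its limit. While prices rise on $S$, exactly $c(S)+1$ of the live values $\Phi_e$ rise at unit speed, and the others are constant.

*Proof.* We argue by induction over the iterations. When prices rise, $S$ has no free slot and the root has one extra item, so $S$ stores $c(S)+1$ items.

An item stored outside $S$ has its limit outside $S$. Its limit and its value $\Phi_e$ therefore do not change. An item stored in $S$ has its limit in $S$, and $S$ meets its route in a prefix. Its value rises at unit speed until a node outside $S$ attains the minimum, at which moment the limit moves deeper.

Such a moment arrives. Since a feasible placement exists, one of these $c(S)+1$ routes leaves $S$. Limits can deepen only finitely often within a step, so Shift is eventually called.

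For each non-root $u\in S$, some item stored strictly above $u$ has its limit at or below $u$. Otherwise, deleting the subtree of $u$ from $S$ would contradict minimality. Shift climbs within $S$, and the items strictly above its current node have not moved. So it always finds an item, respects the limits, and ends by removing an item from the root. ∎

Let $z$ measure the time during which prices rise, over the whole execution. Put $Z=\int dz$ and $Q=\int c(S)\,dz$. From now on, $r_e$ and $\Phi_e$ denote values at the end of $e$.

The node $o_e$ is at or below the start node of $e$. Hence every node $u_e$ of the route at or below $o_e$ satisfies
$$a_e\le\Phi_e\le d(u_e)+r_e(u_e). \tag{2}$$
For any family $E$ of epochs, the definition of $r_e$ gives
$$\sum_{e\in E} r_e(u_e)=\int\bigl|\{e\in E\text{ live}: u_e\in S\}\bigr|\,dz. \tag{3}$$

**Lemma 5.** If $c^*(u)\le f\,c(u)$ for all $u$, where $f\le1$, then $A\le B+fQ$ and $(1-f)Q+Z\le B$.

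*Proof.* Take $u_e=o_e$ in (2) and (3). Lemma 1(b) gives $A\le\sum_e\Phi_e\le B+fQ$. Lemma 4 gives $\sum_e\Phi_e\ge Q+Z$. ∎

The square root in part (c) comes from the fact that few nodes of a uniform tree lie far above one of their descendants.

**Lemma 6.** Let $S$ be upward closed in a uniform tree, and let $k\ge1$ be an integer. Let $S'$ consist of the nodes $u$ whose subtree contains a node of $S$ at depth $k\,d(u)$. Then $S'$ is upward closed and $|S'|\le|S|/k$.

*Proof.* For $u\in S'$ at depth $j$, fix a path in $S$ from the root through $u$ to depth $kj$. If $j>1$, its node at depth $k(j-1)$ shows that the parent of $u$ is in $S'$.

Assign to $u$ the $k$ nodes of this path at depths $k(j-1)+1,\dots,kj$. An assigned node $w$ determines $u$ as the node of depth $\lceil d(w)/k\rceil$ on its root path. So the assigned sets are disjoint. ∎

*Proof of Theorem 2.* By Lemma 1, it suffices to bound $A/B$.

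(a) Let $G=G_{\kappa+1}$, so $c(G)\le\kappa$. If $o_e\notin G$, then $a_e\le D(o_e)<(\kappa+1)d(o_e)$. For the other epochs, use (2) and (3) with $u_e=o_e$. At most $\kappa$ of them are live in any step, by Lemma 1(b). Hence $A\le(\kappa+1)B+\kappa Z$, which is at most $(2\kappa+1)B$ by Lemma 5.

(b) Lemma 5 gives $Q\le B/(1-f)$, and so $A\le B/(1-f)$.

(c) Let $k=\lceil(1-f)^{-1/2}\rceil$. If the route of $e$ ends above depth $k\,d(o_e)$, then $a_e\le k\,d(o_e)$. Otherwise let $u_e$ be its node at that depth. Then $u_e\in S$ implies $o_e\in S'$. By Lemmas 1(b) and 6, the integrand in (3) is at most $c(S)/k$. Therefore
$$A\le kB+\frac Qk\le\Bigl(k+\frac1{k(1-f)}\Bigr)B\le\frac{3B}{\sqrt{1-f}}.\qquad∎$$

## V. Matching Lower Bounds

A binary tree is *full* if every internal node has two children. The following bounds also hold for algorithms with a global view.

**Theorem 3.**

(a) On every finite full binary tree with $c^*=c$, every deterministic algorithm has ratio at least $\kappa/3$.

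(b) On $T_L$ with $c^*=c$, every randomized algorithm has ratio $\Omega(\log L)$ against an oblivious adversary.

(c) On $T_L$ with $c^*=c-s$ and $1\le s<c$, every deterministic algorithm has ratio at least $\min\{L,\sqrt{c/s}\}/16$.

For (a) and (b), we make $k$ slots spread over the tree act as one cache, although an item can use only those on its route.

**Lemma 7.** In a finite full binary tree with $c^*=c$, let $k\ge2$ and let $G\subseteq G_k$ be upward closed. Suppose integers $1\le g(u)\le c(u)$, for $u\in G$, sum to $k$. Then there is a set of items and routes that includes $k+1$ *active* items and has the following properties, where $w_v$ is the depth of the leaf of $P_v$.

(i) Every placement stores some active item at its leaf.

(ii) For each active $v$ there are placements, said to *omit* $v$, that store every other active item $y$ in $G$, at depth at most $w_y/k$.

(iii) A placement omitting $y$ can be changed into one omitting $v$ at cost at most $w_y+w_v$.

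*Proof.* Call $b\in G$ a *tip* if it has no child in $G$. Choose a deepest leaf $\lambda_b$ in the subtree of each tip, and let $\Lambda$ be the set of these leaves. Since $k\ge2$, we have $\lambda_b\ne b$. The subtrees of the tips are disjoint, so no two leaves of $\Lambda$ are siblings.

*Active items.* Set $\tau(\text{root})=1$. At each non-tip $u\in G$, split $\tau(u)+g(u)\ge2$ into positive integers $\tau(u')$, one for each child $u'\in G$. At each tip $b$, create $\tau(b)+g(b)$ active items routed to $\lambda_b$.

By induction from the tips, the number of active routes through $u\in G$ is $\tau(u)$ plus the sum of $g$ over the subtree of $u$ in $G$. In particular, there are $k+1$ active items. An active item $v$ with tip $b$, if stored in $G$, has depth at most $d(b)\le w_v/k$.

*Blockers.* Reserve $g(u)$ slots at each $u\in G$. Fill every other slot outside $\Lambda$ with an inactive item whose route avoids $\Lambda$. Such a route exists because the subtree of every internal node contains two sibling leaves. The blockers can never enter $\Lambda$, so at most $k$ active items fit outside $\Lambda$. This proves (i).

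*Omitting an item.* Keep the blockers fixed. Call an arrangement *tight* if each $u\in G$ holds $g(u)$ active items, with one extra at the root. One is obtained bottom-up, with each node keeping $g(u)$ items and passing $\tau(u)$ upward. In any tight arrangement and for any non-root $u\in G$, exactly $\tau(u)\ge1$ active items routed through $u$ are stored strictly above $u$.

Say that a placement omits $v$ if $v$ is at its leaf and each $u\in G$ holds $g(u)$ active items. Starting from a tight arrangement, send $v$ from its node $u$ to its leaf. Fill the vacancy with an active item from above, then fill that item's vacancy, and continue until the root has lost an item. The result omits $v$, and the cost is at most $(w_v-d(u))+d(u)=w_v$. This proves (ii).

If $y$ is omitted, lifting $y$ to the root gives a tight arrangement at cost at most $w_y$. This proves (iii). ∎

*Proof of Theorem 3.* Every ratio is at least 1, as an instance with one item shows. We ignore start-up costs, which do not depend on $m$.

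(a) Assume $k=\kappa\ge2$. Choose $G$ and $g$ by taking slots of $G_k$ from the top until $k$ are taken, and apply Lemma 7. Always request an active item that the online algorithm stores at its leaf. The online cost is at least $W=\sum_t w_{\sigma_t}$.

We use the averaging argument of [7]. Run $k$ offline algorithms that, when request $t$ arrives, omit the $k$ active items other than $\sigma_t$, one each. Together they pay at most $w_{\sigma_t}$ for the access. If $\sigma_{t+1}\ne\sigma_t$, the one omitting $\sigma_{t+1}$ then switches to omitting $\sigma_t$, at cost at most $w_{\sigma_t}+w_{\sigma_{t+1}}$. Their total cost is at most $3W$, so one of them pays at most $3W/k$.

(b) Let $L$ be large and $k=\lfloor\sqrt L\rfloor$. Apply Lemma 7 to the first $k$ nodes in breadth-first order, with $g=1$. Request active items independently and uniformly. By (i), any online algorithm pays at least $L/(k+1)$ per request in expectation.

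Cut the sequence greedily into maximal phases with at most $k$ distinct items. The phase lengths are independent and identically distributed, with mean at least $(k+1)\ln k$ by the coupon collector calculation. In each phase, the offline algorithm omits an item that is not requested. Its long-run expected cost per request is at most
$$1+\log_2k+\frac{2L}{(k+1)\ln k}.$$
Yao's principle gives a ratio of at least $(\tfrac12-o(1))\ln k$.

(c) Let $q=\sqrt{c/s}$, assume $q,L\ge16$, and put $k=\lceil cL/q\rceil=\lceil sLq\rceil$. Take two routes $P$ and $P'$ that share exactly their first $\lfloor L/2\rfloor$ nodes, the *trunk*. Create $k+sL+1$ active items with route $P$ and $c^*L-k$ blockers with route $P'$.

The online algorithm has $cL$ slots on $P'$, so at most $k+sL$ active items fit in the trunk. Always request one outside it. Each request then costs more than $L/2$.

The offline algorithm keeps $k$ active items in its top $k$ slots, the blockers in the rest of $P'$, and the other active items below the trunk. This is feasible because $k\le c^*\lfloor L/2\rfloor$ and $sL+1\le c^*\lceil L/2\rceil$.

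Before each block of $k$ requests, it swaps every item needed in the block into the top slots, in exchange for an active item that is not needed. This takes at most $sL+1$ swaps, each costing at most $2L$. Its cost per request is at most
$$\Bigl\lceil \frac{k}{c^*}\Bigr\rceil+\frac{2L(sL+1)}{k}\le\frac{2L}q+2+\frac{4L}q\le\frac{8L}{\min\{L,q\}}.$$
Comparing with $L/2$ proves the claim. ∎

**Corollary 1.** On every finite full binary tree with $c^*=c$, the best deterministic ratio lies between $\kappa/3$ and $6\kappa+3$. On $T_L$, it is $\Theta(L/\log(2+L/c))$ for $c^*=c$, and $\Theta(\min\{L,\sqrt{c/s}\})$ for $c^*=c-s$ with $1\le s<c$.

*Proof.* Combine Theorems 2 and 3. On $T_L$ we have $1-f=s/c$, $\kappa\le L$, and
$$\kappa=\max_{1\le j\le L}\min\{\lfloor L/j\rfloor,\;c(2^j-1)\}.$$
Let $\mu=\log_2(2+L/c)$. The choice $j=\min\{L,\lceil\mu\rceil\}$ gives $\kappa\ge L/(4\mu)$. For $j\ge\mu/2$, the first term is at most $2L/\mu$. For $1\le j<\mu/2$ we have $L>2c$, so the second term is at most $c\,2^{\mu/2}\le2L\,2^{-\mu/2}=O(L/\mu)$. ∎

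## VI. Additional Related Work

**Self-adjusting trees.** Avin, Mondal and Schmid [2] gave constant-competitive algorithms for complete trees with a global map of the items. Avin et al. [3] improved the ratios. SeedTree [1], the closest work, introduced address paths and node capacities. We know of no earlier competitive analysis of such trees for arbitrary addresses.

Our spare slots are a form of resource augmentation. This differs from the per-level occupancy of [1], which means little for arbitrary addresses because the free slots may lie off every route. The ratios below refer to each paper's own costs and optimum.

| Algorithm | Local lookup | Addresses | Deterministic | Ratio |
|---|---|---|---|---|
| Random-Push [2], [3] | no | none | no | 16 |
| Rotor-Push [3] | no | none | yes | 12 |
| SeedTree [1] | yes | random | no | 43 |
| LRU-Push (unbounded height) | yes | arbitrary | yes | 9 |

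**Lists and digital trees.** Storing keys along their address paths goes back to digital search trees [8]. The pushes of Algorithm 1 resemble insertion into a priority search tree [9], with recency as the priority. On a single path with $c=1$ and no gaps, Algorithm 1 is Move-to-Front, and Lemma 3 adapts the inversion counting of Sleator and Tarjan [4]. Chrobak and Noga [5] study a single chain of caches with general access costs. For $g=1$ and complete $G$, the tight arrangements of Lemma 7 are tournament trees of losers [10].

**Caching.** Resource augmentation for paging is due to [4]. Our prices, and the duality argument in Lemma 5, follow Young's treatment of weighted caching [6]. Theorem 3(b) embeds the standard randomized lower bound for paging [11].

In restricted caching, each page may occupy only certain slots, and Buchbinder, Chen and Naor [12] give a randomized $O(\log^2k)$ ratio for $k$ slots. There all permitted slots serve a request equally well, whereas here the cost depends on the slot. Li et al. [13] study hierarchical caches with many clients and show that no constant augmentation gives a ratio independent of the depth. Theorem 2(b) shows that any constant augmentation does so in our single-source model.

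## VII. Conclusion and Future Work

Against an optimum with the same addresses, local self-adjusting trees are dynamically optimal without randomness, given either a uniform tree of unbounded height or a constant fraction of spare capacity. On finite full binary trees without spare capacity, the parameter $\kappa$ determines the best deterministic ratio up to a constant.

Two questions remain open. We do not know whether a randomized algorithm can match the $\Omega(\log L)$ bound on $T_L$. We also do not know whether the guarantees of Price-Push can be achieved with purely local reconfiguration decisions.

## References

[1] A. Pourdamghani, C. Avin, R. Sama, S. Schmid. SeedTree: A dynamically optimal and local self-adjusting tree. INFOCOM 2023. arXiv:2301.03074.

[2] C. Avin, K. Mondal, S. Schmid. Push-down trees: Optimal self-adjusting complete trees. IEEE/ACM Trans. Networking, 2022. arXiv:1807.04613.

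[3] C. Avin, M. Bienkowski, I. Salem, R. Sama, S. Schmid, P. Schmidt. Deterministic self-adjusting tree networks using rotor walks. ICDCS 2022. arXiv:2204.10754.

[4] D. Sleator, R. Tarjan. Amortized efficiency of list update and paging rules. Commun. ACM, 1985.

[5] M. Chrobak, J. Noga. Competitive algorithms for relaxed list update and multilevel caching. J. Algorithms, 2000.

[6] N. Young. The k-server dual and loose competitiveness for paging. Algorithmica, 1994.

[7] M. Manasse, L. McGeoch, D. Sleator. Competitive algorithms for server problems. J. Algorithms, 1990.

[8] E. Coffman, J. Eve. File structures using hashing functions. Commun. ACM, 1970.

[9] E. McCreight. Priority search trees. SIAM J. Comput., 1985.

[10] D. Knuth. *The Art of Computer Programming*, vol. 3, §5.4.1.

[11] A. Borodin, R. El-Yaniv. *Online Computation and Competitive Analysis*. Cambridge University Press, 1998.

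[12] N. Buchbinder, S. Chen, J. Naor. Competitive algorithms for restricted caching and matroid caching. ESA 2014.

[13] X. Li, C. G. Plaxton, M. Tiwari, A. Venkataramani. Online hierarchical cooperative caching. Theory Comput. Syst., 2006.
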